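\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\ml}{\mathcal L}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\allowdisplaybreaks

\title{\LARGE\bf A Short Convergence Proof for an Accelerated Primal-dual
Scheme for Stochastic PL-concave Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boroun, Alizadeh and Jalilzadeh introduced a single-loop primal-dual method for
saddle point problems that satisfy the Polyak-\L{}ojasiewicz condition in the
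minimization variable. Their main theorem states that it reaches an
$\epsilon$-stationary point with $\mathcal O(\epsilon^{-4})$ sample gradients,
or $\mathcal O(\epsilon^{-2})$ exact gradients. We give a short, self-contained
proof for the same algorithm and the same parameters. The idea is to move both
the dual momentum and the dual sampling error into the center of the proximal
step. The residual of that step then bounds the dual stationarity error
directly, and the theorem follows from a one-step inequality for a sum of three
nonnegative terms. All constants are explicit.
\end{abstract}

\section{Introduction}
The subject of this paper is the saddle point (SP) problem
\begin{align}\label{main}
\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\Phi(x,y)\triangleq\ml(x,y)-h(y),
\qquad \ml(x,y)=\E[\ml(x,y;\xi)].
\end{align}
Here $h$ is convex, and $\ml$ is affine in $y$ and satisfies the
Polyak-\L{}ojasiewicz (PL) condition in $x$. It need not be convex in $x$.

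Motivated by imitation learning and distributionally robust optimization,
Boroun, Alizadeh and Jalilzadeh \cite{BAJ} proposed for \eqref{main} the
stochastic primal-dual method with momentum (SPDM). It couples an accelerated
gradient step in $x$ with an extrapolated proximal step in $y$. Their analysis
follows the acceleration, the momentum and the noise through separate sums over
the whole run. We show that one potential function accounts for all three.

\subsection{Related Works}
{\bf PL condition.} The condition is due to Polyak \cite{Pol}. For smooth
unconstrained SP problems that are PL in one variable, Yang et al.\ \cite{YOLH}
obtained the complexities $\mathcal O(\epsilon^{-2})$ and
$\mathcal O(\epsilon^{-4})$ by potential function arguments. They treat
alternating and smoothed gradient descent ascent, and their results do not cover
SPDM. The only earlier analysis of SPDM that we know is the one in \cite{BAJ}.
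From it we keep the comparison with a dual solution and the use of the PL
inequality to charge the resulting gap to primal descent. That descent estimate,
and the use of convexity to control the distance between the primal sequences,
come from Ghadimi and Lan \cite{GL}.

{\bf Dual momentum.} Extrapolation of the dual gradient was analyzed for
convex-concave problems in \cite{HA}. For monotone problems it is known that
corrected or extrapolated gradient steps can be read as inexact proximal point
steps \cite{SS,MOP}. Closest to our argument, B\"ohm et al.\ \cite{BSCB} use a
shifted iterate to identify the forward-reflected-backward method \cite{MT} with
a variant of Tseng's method \cite{Tse}. We adapt this change of variable to
SPDM, where monotonicity is not available, and include the current sampling
error in the shift.

\subsection{Contributions}
(i) We prove Theorems 1 and 2 of \cite{BAJ}, for the whole range of stepsizes
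stated there, from a single lemma. The lemma is the sum of four elementary
inequalities, and Table~\ref{tab} shows what they replace.
(ii) We obtain an explicit bound for every horizon and every batch size.
(iii) In a supplement, which the main proof does not use, we show that the rates
persist when \eqref{main} has a finite value but no saddle point.

\begin{table}[htb]
\centering\small
\caption{Ingredients of the two proofs}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|p{6.4cm}|p{5.6cm}|}\hline
 & \cite{BAJ} & This paper\\\hline
Momentum & Telescoped inner products and Young's inequality with tuned
parameters & Expansion of one square\\\hline
Dual noise & An auxiliary sequence (their Lemma 1) & The same square\\\hline
Stationarity & A conversion result (their Lemma 2) and a bound on
$\|z_{k+1}-z_k\|$ & The residual of the proximal step\\\hline
Acceleration & An unrolled recursion, double sums and horizon-dependent
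coefficients & Convexity of $\|\cdot\|^2$ at two points\\\hline
\end{tabular}
\end{table}

\section{Preliminaries}
{\bf Notations.} Norms are Euclidean, and $\prox_{\sigma h}(v)$ is the minimizer
of $\sigma h(y)+\frac12\|y-v\|^2$. For a batch $\mathcal U$ of $b$ samples,
$\nabla\ml_{\mathcal U}$ is the average of the $b$ sample gradients. The dual
function is $D(y)\triangleq\min_x\Phi(x,y)$.

\begin{definition}
The function $\ml$ is one-sided PL with constant $\mu>0$ if
$\ml(x,y)-\min_{x'}\ml(x',y)\le\frac1{2\mu}\|\nabla_x\ml(x,y)\|^2$ for all $x$
and $y$.
\end{definition}

The three assumptions below are those of \cite{BAJ}. As in the proof given
there, a solution of \eqref{main} means a saddle point.

\begin{assumption}\label{a1}
(i) Problem \eqref{main} has a solution $(x^*,y^*)$; (ii) $h$ is proper, closed
and convex; (iii) $\ml$ is continuously differentiable and one-sided PL with
constant $\mu$.
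\end{assumption}

\begin{assumption}\label{a2}
The function $\ml$ is affine in $y$, and for all $x,\bar x,y,\bar y$,
\[
\|\nabla_x\ml(x,y)-\nabla_x\ml(\bar x,\bar y)\|
\le L_{xx}\|x-\bar x\|+L_{xy}\|y-\bar y\|.
\]
\end{assumption}

\begin{assumption}\label{a3}
The sample gradients $\nabla_x\ml(x,y;\xi)$ and $\nabla_y\ml(x,y;\xi)$ are
unbiased, with variances at most $\nu_x^2$ and $\nu_y^2$, respectively.
\end{assumption}

We take $L_{xx},L_{xy}>0$, as the stepsizes require, and write
$L\triangleq L_{xx}$ and $\kappa\triangleq L/\mu$. By Assumption~\ref{a1}, for
all $x$ and all $y\in\dom h$,
\begin{align}\label{pl}
0\le\Phi(x,y)-D(y)\le\tfrac1{2\mu}\|\nabla_x\ml(x,y)\|^2,
\qquad D(y)\le D(y^*).
\end{align}
The last inequality holds because $D(y)\le\Phi(x^*,y)\le\Phi(x^*,y^*)=D(y^*)$.

By Assumption~\ref{a2}, $g(x)\triangleq\nabla_y\ml(x,y)$ does not depend on $y$.
It is $L_{xy}$-Lipschitz, since for every unit vector $e$ the function
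$\langle g(\cdot),e\rangle=\ml(\cdot,e)-\ml(\cdot,0)$ has gradient of norm at
most $L_{xy}$.

\section{Primal-Dual Method with Momentum}
Algorithm~\ref{alg} restates SPDM. Its deterministic version, PDM, uses exact
gradients in place of the batch averages. The parameters prescribed in
\cite{BAJ} are
\begin{align}\label{par}
\sigma=\frac{\mu}{36L_{xy}^2},\qquad \alpha_k=\frac2{k+1},\qquad
\lambda=\frac1{2L},\qquad \gamma_k\in[\lambda,(1+\alpha_k/4)\lambda].
\end{align}
The point $x_{-1}$ is left unspecified there, and we use the usual convention
$x_{-1}=x_0$.

\begin{algorithm}[htb]
\caption{SPDM \cite{BAJ}}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $x_0,\tilde x_0,y_0$, a batch size $b$, and parameters satisfying
\eqref{par};
\FOR{$k=0,\dots,T-1$}
\STATE $z_{k+1}=(1-\alpha_k)\tilde x_k+\alpha_kx_k$;
\STATE Draw fresh independent batches $\mathcal U_k,\mathcal V_k$ of $b$ i.i.d.\
samples each;
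\STATE $p_k=\nabla_y\ml_{\mathcal V_k}(z_{k+1},y_k)$ and
$q_k=\frac{1}{\gamma_k(1-L\gamma_k)\mu}
\big(\nabla_y\ml_{\mathcal V_k}(x_k,y_k)-\nabla_y\ml_{\mathcal V_k}(x_{k-1},y_k)\big)$;
\STATE $y_{k+1}=\prox_{\sigma h}(y_k+\sigma(p_k+q_k))$;
\STATE $r_k=\nabla_x\ml_{\mathcal U_k}(z_{k+1},y_{k+1})$;
\STATE $x_{k+1}=x_k-\gamma_kr_k$ and $\tilde x_{k+1}=z_{k+1}-\lambda r_k$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
We state the results here and prove them in the appendix. Following \cite{BAJ},
a point $(x,y)$ is \emph{$\epsilon$-stationary} if
\[
\|\nabla_x\ml(x,y)\|\le\epsilon\qquad\text{and}\qquad
\dist\big(\nabla_y\ml(x,y),\partial h(y)\big)\le r\epsilon,
\]
where $r$ does not depend on $\epsilon$. (The definition is printed there with
$h$ in place of $\partial h$.) For random iterates the guarantee is in mean
square, as in the proof in \cite{BAJ}. We combine the two errors into
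\[
R(x,y)\triangleq\tfrac1{10}\|\nabla_x\ml(x,y)\|^2
+\mu\sigma\dist\big(g(x),\partial h(y)\big)^2 .
\]
Thus $R\le\epsilon^2/10$ implies $\epsilon$-stationarity with
$r=(10\mu\sigma)^{-1/2}$. The initial error and the noise level are measured by
\begin{gather*}
C\triangleq\tfrac\mu\sigma\|y_0-y^*\|^2+8L\big(\Phi(x_0,y^*)-D(y^*)\big)
+4L^2\|x_0-\tilde x_0\|^2,\\
N\triangleq3\nu_x^2+N_y,\qquad N_y\triangleq\mu\sigma(1+9\kappa)^2\nu_y^2 .
\end{gather*}

\begin{theorem}\label{th1}
Under Assumptions \ref{a1}--\ref{a3}, for all $T,b\ge1$, SPDM with parameters
\eqref{par} satisfies
\begin{align}\label{rate}
\frac1T\sum_{k=1}^T\E R(z_k,y_k)\le\frac43\Big(\frac CT+\frac{2N}b\Big).
\end{align}
In particular, if $b=T\ge14(C+2N)/\epsilon^2$, then $(z_k,y_k)$ is
$\epsilon$-stationary in mean square for some $k\in\{1,\dots,T\}$, and also for
$k$ drawn uniformly from this set. Hence $\mathcal O(\epsilon^{-4})$ sample
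gradients suffice.
\end{theorem}

\begin{theorem}\label{th2}
Under Assumptions \ref{a1} and \ref{a2}, PDM with parameters \eqref{par}
satisfies $\min_{1\le k\le T}R(z_k,y_k)\le4C/(3T)$. Hence it reaches an
$\epsilon$-stationary point with $\mathcal O(\epsilon^{-2})$ gradients.
\end{theorem}

\begin{remark}
Let $\rho\in(0,1)$ and $b=T\ge14(C+2N)/(\rho\epsilon^2)$. By \eqref{rate} and
Markov's inequality, a uniformly drawn iterate of SPDM is $\epsilon$-stationary
with probability at least $1-\rho$.
\end{remark}

The following supplement is not needed for the two theorems. By weak duality it
applies whenever the min-max value of \eqref{main} is finite.

\begin{proposition}\label{prop}
The complexities in Theorems \ref{th1} and \ref{th2} remain valid, with other
constants, if Assumption~\ref{a1}(i) is weakened to
$D^*\triangleq\sup_yD(y)<\infty$.
\end{proposition}

\section{Concluding Remarks}
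Seen from a shifted center, the dual update of SPDM is an exact proximal step on
$-\Phi(z_{k+1},\cdot)$. By the PL inequality, this step increases the squared
distance to $y^*$ by at most a multiple of $\|\nabla_x\ml\|^2$. The next shift
brings in the decrease of the primal step, which outweighs that increase. The
argument uses the affine dependence of $\ml$ on $y$, and it would be interesting
to extend it to general concave couplings.

\section*{APPENDIX}
We regard the iterates as defined for all $k\ge0$. They are square integrable by
induction, since the gradients and the proximal map are Lipschitz and the noise
has bounded variance. All expectations below are therefore finite.

Write $\gamma_k=(1+t_k)\lambda$ and $a_k\triangleq1-t_k^2$. Then \eqref{par}
gives
\[
0\le t_k\le\frac1{2(k+1)},\qquad
\frac1{\gamma_k(1-L\gamma_k)\mu}=\frac{4\kappa}{a_k}.
\]
Let $G_k\triangleq\nabla_x\ml(z_{k+1},y_{k+1})$. Given $\mathcal V_k$ and the
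batches of earlier iterations, $r_k$ has mean $G_k$, and
\begin{align}\label{var}
\E\|G_k\|^2\le\E\|r_k\|^2\le\E\|G_k\|^2+\nu_x^2/b .
\end{align}

\begin{definition}
The shifted center, the primal lag and the potential are
\begin{gather*}
u_k\triangleq y_k+\sigma\big(p_k+q_k-g(z_{k+1})\big),\qquad
\delta_k\triangleq(x_k-z_{k+1})/\lambda,\\
V_k\triangleq\tfrac\mu\sigma\|u_k-y^*\|^2+F_k+(k+1)\|\delta_k\|^2,
\quad\text{where}\quad F_k\triangleq8L\big(\Phi(x_k,y^*)-D(y^*)\big)\ge0.
\end{gather*}
\end{definition}

\begin{lemma}\label{lem}
In the setting of Theorem~\ref{th1}, for every $k\ge0$,
\[
a_{k+1}\E V_{k+1}+\E R(z_{k+1},y_{k+1})\le\E V_k+N/b .
\]
\end{lemma}

\begin{proof}
Put $t=t_k\le\frac12$, $a=a_{k+1}\in[\frac{15}{16},1]$ and
$P=8L\big(\ml(x_{k+1},y_{k+1})-\ml(x_k,y_{k+1})\big)$.

\medskip\noindent\emph{Step 1: the proximal step.}
Let $s=(y_{k+1}-u_k)/\sigma$. Since
$y_{k+1}=\prox_{\sigma h}(u_k+\sigma g(z_{k+1}))$, we have
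$g(z_{k+1})-s\in\partial h(y_{k+1})$. In particular,
\begin{align}\label{res}
R(z_{k+1},y_{k+1})\le\tfrac1{10}\|G_k\|^2+\mu\sigma\|s\|^2 .
\end{align}
The subgradient inequality and \eqref{pl} give
\begin{align}\label{gap}
\langle s,y_{k+1}-y^*\rangle\le\Phi(z_{k+1},y_{k+1})-\Phi(z_{k+1},y^*)
\le\tfrac1{2\mu}\|G_k\|^2+D(y_{k+1})-D(y^*).
\end{align}
Squaring $u_k-y^*=(y_{k+1}-y^*)-\sigma s$ and using \eqref{gap} with
$D(y_{k+1})\le D(y^*)$, we get
\begin{align}\label{one}
\tfrac\mu\sigma\|y_{k+1}-y^*\|^2+\mu\sigma\|s\|^2
\le\tfrac\mu\sigma\|u_k-y^*\|^2+\|G_k\|^2 .
\end{align}

\noindent\emph{Step 2: the shift.}
Given the batches of iterations $0,\dots,k$, the vector $u_{k+1}-y_{k+1}$ has
mean
\[
M=\tfrac{4\kappa\sigma}a\big(g(x_{k+1})-g(x_k)\big).
\]
It differs from $M$ by three batch errors with coefficients $\sigma$ and
$\pm4\kappa\sigma/a$. By the triangle inequality in mean square, its conditional
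variance is at most $\sigma^2(1+9\kappa)^2\nu_y^2/b$. Also,
$\gamma_k\le\frac3{4L}$ gives $\|M\|\le\frac{3\sigma L_{xy}}{a\mu}\|r_k\|$, so
$\frac{a\mu}\sigma\|M\|^2\le\frac1{4a}\|r_k\|^2$ by the choice of $\sigma$. Hence
\begin{align}\label{shift}
\tfrac{a\mu}\sigma\E\|u_{k+1}-y_{k+1}\|^2\le\tfrac4{15}\E\|r_k\|^2+N_y/b .
\end{align}
Because $\ml$ is affine in $y$,
\[
\tfrac{2a\mu}\sigma\langle M,y_{k+1}-y^*\rangle
=8L\langle g(x_{k+1})-g(x_k),y_{k+1}-y^*\rangle=P-(F_{k+1}-F_k).
\]
Squaring $u_{k+1}-y^*=(y_{k+1}-y^*)+(u_{k+1}-y_{k+1})$ therefore yields
\begin{align}\label{two}
\E\Big[\tfrac{a\mu}\sigma\|u_{k+1}-y^*\|^2+F_{k+1}\Big]
\le\E\Big[\tfrac\mu\sigma\|y_{k+1}-y^*\|^2+F_k+P+\tfrac4{15}\|r_k\|^2\Big]+N_y/b .
\end{align}

\noindent\emph{Step 3: primal descent.}
We have $\|\nabla_x\ml(x_k,y_{k+1})-G_k\|\le L\lambda\|\delta_k\|
=\frac12\|\delta_k\|$. The quadratic upper bound for the $L$-smooth function
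$\ml(\cdot,y_{k+1})$ gives
\begin{align}
\E P&\le\E\big[-4(1+t)\langle\nabla_x\ml(x_k,y_{k+1}),G_k\rangle
+(1+t)^2\|r_k\|^2\big]\nonumber\\
&\le\E\big[-4(1+t)\|G_k\|^2+2(1+t)\|G_k\|\|\delta_k\|+(1+t)^2\|r_k\|^2\big]
\nonumber\\
&\le-\tfrac32\E\|G_k\|^2+\E\|\delta_k\|^2+\tfrac94\nu_x^2/b .\label{three}
\end{align}
The last line uses
$2(1+t)\|G_k\|\|\delta_k\|\le(1+t)^2\|G_k\|^2+\|\delta_k\|^2$, then \eqref{var},
and $4(1+t)-2(1+t)^2=2(1-t^2)\ge\frac32$.

\medskip\noindent\emph{Step 4: the lag.}
Since $x_{k+1}-z_{k+2}=(1-\alpha_{k+1})(x_{k+1}-\tilde x_{k+1})$,
\[
\delta_{k+1}=\tfrac k{k+2}(\delta_k-tr_k)
=\tfrac k{k+2}\,\delta_k+\tfrac2{k+2}\big(-\tfrac{kt}2r_k\big).
\]
By convexity of $\|\cdot\|^2$ and $kt\le\frac12$,
\begin{align}\label{four}
(k+2)\|\delta_{k+1}\|^2\le k\|\delta_k\|^2+\tfrac18\|r_k\|^2 .
\end{align}

Now add \eqref{one}, \eqref{two}, \eqref{three} and \eqref{four} in expectation.
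The terms $\|y_{k+1}-y^*\|^2$ and $P$ cancel. With $a\le1$ and \eqref{var}, we
obtain
\[
a\E V_{k+1}+\mu\sigma\E\|s\|^2
+\big(\tfrac32-1-\tfrac4{15}-\tfrac18\big)\E\|G_k\|^2
\le\E V_k+\big(\tfrac94+\tfrac4{15}+\tfrac18\big)\tfrac{\nu_x^2}b+\tfrac{N_y}b .
\]
The first bracket equals $\frac{13}{120}>\frac1{10}$ and the second is less than
$3$. The lemma follows from \eqref{res}.
\end{proof}

\noindent{\bf Proof of Theorems \ref{th1} and \ref{th2}.}
Let $w_0=1$ and $w_k=a_1\cdots a_k$. Then
$1\ge w_k\ge1-\sum_{j\ge1}\frac1{4(j+1)^2}\ge\frac34$. Multiplying
Lemma~\ref{lem} by $w_k$ gives
\[
\tfrac34\E R(z_{k+1},y_{k+1})\le w_k\E V_k-w_{k+1}\E V_{k+1}+N/b .
\]
We have $V_T\ge0$. Also $\E V_0\le C+N/b$, because $q_0=0$, $p_0$ is unbiased
and $\|\delta_0\|=2L\|x_0-\tilde x_0\|$. Summing over $k=0,\dots,T-1$ proves
\eqref{rate}. For $b=T\ge14(C+2N)/\epsilon^2$, the right side of \eqref{rate} is
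at most $\epsilon^2/10$, and the run uses $4bT=4T^2$ sample gradients.
Theorem~\ref{th2} is the case $\nu_x=\nu_y=0$. \qed

\subsection*{Supplement: problems without a saddle point}
\noindent{\bf Proof of Proposition \ref{prop}.}
We replace $y^*$ by a slowly moving average of the dual iterates. Such averages
are part of the algorithm in smoothed gradient descent ascent \cite{ZXSL,YOLH};
here the average appears only in the analysis. Fix $v_0\in\dom h$ and let
\[
v_{k+1}=(1-\eta)v_k+\eta y_{k+1},\qquad\eta=\tfrac1{40(1+17\kappa)} .
\]
Write $V_k(v)$ for the potential with $v$ in place of $y^*$. The point $v_k$ is
determined before iteration $k$. So the proof of Lemma~\ref{lem} applies to it,
provided we keep the difference of dual values in \eqref{gap}:
\begin{align}\label{moving}
a_{k+1}\E V_{k+1}(v_k)+\E R_{k+1}
\le\E V_k(v_k)+2\mu\E[D(y_{k+1})-D(v_k)]+N/b ,
\end{align}
where $R_k\triangleq R(z_k,y_k)$. The dual values are integrable: they are at
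most $D^*$, and integrable lower bounds follow from \eqref{gap} at $v_0$ and the
concavity of $D$.

Concavity also gives $\eta(D(y_{k+1})-D(v_k))\le D(v_{k+1})-D(v_k)$. The first
two terms of $V_{k+1}(v)$ are nonnegative and convex in $v\in\dom h$, as
$\Phi(x,v)-D(v)=\max_{x'}[\ml(x,v)-\ml(x',v)]$. If $B_k$ is their sum at
$v=y_{k+1}$, then $V_{k+1}(v_{k+1})\le V_{k+1}(v_k)+\eta B_k$. By
\eqref{moving}, the nonnegative quantity
$W_k\triangleq\E[V_k(v_k)+\frac{2\mu}\eta(D^*-D(v_k))]$ satisfies
\begin{align}\label{W}
a_{k+1}W_{k+1}+\E R_{k+1}\le W_k+\eta a_{k+1}\E B_k+N/b .
\end{align}
Since $x_{k+1}-z_{k+1}=\lambda(\delta_k-(1+t_k)r_k)$,
\[
\|\nabla_x\ml(x_{k+1},y_{k+1})\|^2
\le\big(\|G_k\|+\tfrac12\|\delta_k\|+\tfrac34\|r_k\|\big)^2
\le2\big(\|G_k\|^2+\|\delta_k\|^2+\|r_k\|^2\big).
\]
Together with \eqref{pl}, \eqref{var} and \eqref{shift}, this shows that
\[
a_{k+1}\E B_k\le(1+16\kappa)\E\|r_k\|^2+8\kappa\E\|\delta_k\|^2+N/b .
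\]
Summing \eqref{four} gives
$\sum_{k<T}\|\delta_k\|^2\le\|\delta_0\|^2+\frac18\sum_{k<T}\|r_k\|^2$, and
\eqref{var} gives $\E\|r_k\|^2\le10\E R_{k+1}+N/b$. By the choice of $\eta$,
\[
\eta\sum_{k<T}a_{k+1}\E B_k\le\tfrac14\sum_{k=1}^T\E R_k+\|\delta_0\|^2+TN/b .
\]
Multiplying \eqref{W} by $w_k$ and summing, we conclude that
$\frac12\sum_{k=1}^T\E R_k\le W_0+\|\delta_0\|^2+2TN/b$. Since $W_0$ is bounded
uniformly in $b$, both complexities follow as before. \qed

\begin{thebibliography}{YOLH22}
\bibitem[BAJ23]{BAJ} M.~Boroun, Z.~Alizadeh, and A.~Jalilzadeh.
Accelerated primal-dual scheme for a class of stochastic nonconvex-concave saddle
point problems. arXiv:2303.00211, 2023.

\bibitem[BSCB20]{BSCB} A.~B\"ohm, M.~Sedlmayer, E.~R. Csetnek, and R.~I. Bo\c{t}.
Two steps at a time: taking GAN training in stride with Tseng's method.
arXiv:2006.09033, 2020.

\bibitem[GL16]{GL} S.~Ghadimi and G.~Lan.
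Accelerated gradient methods for nonconvex nonlinear and stochastic programming.
\emph{Mathematical Programming}, 156:59--99, 2016.

\bibitem[HA21]{HA} E.~Yazdandoost Hamedani and N.~S. Aybat.
A primal-dual algorithm with line search for general convex-concave saddle point
problems. \emph{SIAM Journal on Optimization}, 31(2):1299--1329, 2021.

\bibitem[MOP19]{MOP} A.~Mokhtari, A.~Ozdaglar, and S.~Pattathil.
A unified analysis of extra-gradient and optimistic gradient methods for saddle
point problems: proximal point approach. arXiv:1901.08511, 2019.

\bibitem[MT20]{MT} Y.~Malitsky and M.~K. Tam.
A forward-backward splitting method for monotone inclusions without cocoercivity.
\emph{SIAM Journal on Optimization}, 30(2):1451--1472, 2020.

\bibitem[Pol63]{Pol} B.~T. Polyak.
Gradient methods for minimizing functionals.
\emph{Zh. Vychisl. Mat. Mat. Fiz.}, 3(4):643--653, 1963.

\bibitem[SS99]{SS} M.~V. Solodov and B.~F. Svaiter.
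A hybrid approximate extragradient-proximal point algorithm using the enlargement
of a maximal monotone operator. \emph{Set-Valued Analysis}, 7:323--345, 1999.

\bibitem[Tse00]{Tse} P.~Tseng.
A modified forward-backward splitting method for maximal monotone mappings.
\emph{SIAM Journal on Control and Optimization}, 38(2):431--446, 2000.

\bibitem[YOLH21]{YOLH} J.~Yang, A.~Orvieto, A.~Lucchi, and N.~He.
Faster single-loop algorithms for minimax optimization without strong concavity.
arXiv:2112.05604, 2021.

\bibitem[ZXSL20]{ZXSL} J.~Zhang, P.~Xiao, R.~Sun, and Z.-Q. Luo.
A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave
min-max problems. \emph{Advances in Neural Information Processing Systems}, 33,
2020.
\end{thebibliography}
\end{document}
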